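# A sharp dimension threshold for partial likelihood ratio tests in Cox models with bounded leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many coefficients a Cox model may contain before the chi-square calibration of the partial likelihood ratio (PLR) test fails. We assume time-fixed covariates with bounded leverage, bounded relative risks, well-conditioned information, and a positive fraction of subjects followed to the end of the study. With $n$ subjects, $d$ coefficients and $m$ linear constraints, Wilks' theorem holds whenever $d=o(n^{1/2}m^{1/4})$. The previous requirement was $d=o(n^{1/3})$. The new rate is sharp for every $m$: we construct a model in which the size tends to one whenever $d/(n^{1/2}m^{1/4})\to\infty$ and $d\log n=o(n)$. On the boundary, for $m=o(n^{2/7})$, the null law is noncentral chi-square with an explicit noncentrality. There, refitting on two half-samples multiplies the noncentrality by four even when variable selection is exact, and a jackknife combination removes it.

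**Key words and phrases:** Cox proportional hazards, critical dimension, partial likelihood ratio, refitting, Wilks phenomenon

## 1 Introduction

Suppose that $n$ independent subjects follow a Cox model with coefficient $\theta\in\mathbb R^d$ and log partial likelihood $Q_n$. For an $m\times d$ matrix $A$ of full row rank, consider

$$H_0:A\theta=Ar\quad\text{versus}\quad H_a:A\theta\ne Ar,$$

and the statistic

$$T_n=2\Big\{\sup_\theta Q_n(\theta)-\sup_{A\theta=Ar}Q_n(\theta)\Big\}.\tag{1}$$

For fixed $d$, the null limit is $\chi^2_m$ (Andersen and Gill, 1982). Tang (n.d.) applies (1) after penalized variable selection, and also proposes a refitted statistic computed from two half-samples. The chi-square limits in that paper require the retained dimension to be $o(n^{1/3})$. We ask how far this requirement can be relaxed.

The exponent $1/3$ also appears in Bradic et al. (2011) for penalized Cox estimators and in Shi et al. (2019) for generalized linear models, who improve on the exponent $1/5$ of Fan and Peng (2004). Sharper results are known in other models:

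- Portnoy (1988) treats simple hypotheses in exponential families when $d=o(n^{2/3})$.
- Andresen and Spokoiny (2014) find that $d\asymp n^{1/2}$ is critical for a fixed-dimensional target in smooth profile problems. For a target of dimension proportional to $d$, their general theory needs $d=o(n^{1/3})$ (Andresen, 2014).
- He et al. (2021) locate the thresholds for several tests on normal means and covariances.

For Cox's model, Fang et al. (2017) and Xia et al. (2021) use modified statistics for a fixed number of constraints. Zhang et al. (2022) show that classical inference fails when $d$ is proportional to $n$. We know of no sharp threshold for (1).

Under the boundedness conditions of Appendix I, the threshold is

$$d^2\asymp n\sqrt m.\tag{2}$$

It moves from $d\asymp n^{1/2}$ for one constraint to $d\asymp n^{2/3}$ for a simple hypothesis. Validity below (2) follows from an expansion of $T_n$ with remainder $O_P(d/\sqrt n+d^2/n)$, which needs neither sub-Gaussian directions nor independent covariates. Failure above (2) follows from a dual bound on the constrained maximum in an explicit design.

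Section 2 establishes the threshold. Section 3 describes the boundary and the effect of refitting. Section 4 gives the examples. Conditions and proofs are in the Appendices, and supporting lemmas are in the Supplemental Material.

## 2 PLR Testing for Cox Proportional Hazards Model

### 2.1 PLR Test Statistic

We observe iid triples $(w_i,S_i,\delta_i)$ of covariates, follow-up time and event indicator. The hazard is $\lambda_0(t)\exp(\theta^{*\top}w)$, with cumulative baseline $\Lambda_0$. Censoring is independent of failure given $w$ and occurs no later than $\tau$. The model may change with $n$. Time integrals run over $[0,\tau]$ unless limits are shown.

Put $N_i(t)=\delta_i1\{S_i\le t\}$ and $Y_i(t)=1\{S_i\ge t\}$. Then

$$Q_n(\theta)=\sum_i\int\Big\{\theta^\top w_i-\log\sum_jY_je^{\theta^\top w_j}\Big\}dN_i .$$

Let $R_i=Y_i\exp(\theta^{*\top}w_i)$, $M_i(t)=N_i(t)-\int_0^tR_i\,d\Lambda_0$, and $e(t)=E\{R_1(t)w_1\}/ER_1(t)$. The information per subject is

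$$\mathcal I=E\int R_1(w_1-e)(w_1-e)^\top d\Lambda_0 .$$

Define the standardized quantities

$$x_i(t)=\mathcal I^{-1/2}\{w_i-e(t)\},\qquad \xi_i=\int x_i\,dM_i,\qquad B_i=\int R_ix_ix_i^\top d\Lambda_0,$$

and let $\bar\xi=n^{-1}\sum_i\xi_i$. Let $P$ be the orthogonal projection onto the row space of $A\mathcal I^{-1/2}$.

### 2.2 Large-Sample Theory for the PLR Procedure

We write $V_n\stackrel a\sim F_n$ when the Kolmogorov distance between the law of $V_n$ and $F_n$ tends to zero. The chi-square law with $m$ degrees of freedom and noncentrality $\nu$ is $\chi^2_m(\nu)$. Put

$$\Delta=A(\theta^*-r),\qquad \eta_n^2=n\Delta^\top(A\mathcal I^{-1}A^\top)^{-1}\Delta .$$

**Theorem 1.** Assume (C1)–(C3).

(i) If $H_0$ holds and $d=o(n^{2/3})$, then
$$T_n=n\|P\bar\xi\|^2+O_P(d/\sqrt n+d^2/n).$$

(ii) If $d^2=o(n\sqrt m)$ and $\eta_n^2=O(\sqrt m)$, then $T_n\stackrel a\sim\chi^2_m(\eta_n^2)$. In particular, $T_n\stackrel a\sim\chi^2_m$ under $H_0$.

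**Remark 1.** Tang's dimension-reduced statistic is (1) computed on the selected nuisance variables and the $q_n$ unpenalized variables. Suppose that selection recovers the $s_n$ true nuisance variables with probability tending to one, and that the resulting model satisfies (C1)–(C3). Theorem 1 then replaces the requirement $s_n+q_n=o(n^{1/3})$ by $s_n+q_n=o(n^{1/2}m^{1/4})$, whatever the ambient dimension. The range $\eta_n^2=O(\sqrt m)$ is the one in which the limiting chi-square power stays below one. We do not analyze the selection step.

The next theorem shows that the rate cannot be improved.

**Theorem 2.** There is an absolute constant $K$ with the following property. Let $1\le m\le d$ be any sequences such that $d\log n=o(n)$ and $d^2/(n\sqrt m)\to\infty$. Then there are models satisfying (C1)–(C4) with constant $K$, in which $H_0$ is true and

$$\Pr(T_n>\chi^2_{m,\alpha})\to1\qquad\text{for every }\alpha\in(0,1).$$

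Here $\chi^2_{m,\alpha}$ is the upper $\alpha$ quantile.

## 3 Refitted tests

### 3.1 Refitted PLR test

Let $\hat\theta$ and $\hat\theta_0$ attain the two suprema in (1), and let $\hat{\mathcal I}=-n^{-1}\nabla^2Q_n(\hat\theta)$. Following Tang, define

$$\zeta=\sqrt n\,(A\hat{\mathcal I}^{-1}A^\top)^{1/2}(AA^\top)^{-1}A\hat{\mathcal I}(\hat\theta-\hat\theta_0).$$

Take $n$ even, and let $\zeta_1,\zeta_2$ be the same vector computed from each half-sample. Both halves use the same correct model, as they do under exact selection. Tang's refitted statistic and a jackknife statistic are

$$T_{n,L}=\tfrac12\|\zeta_1+\zeta_2\|^2,\qquad T_{n,J}=\big\|2\zeta-(\zeta_1+\zeta_2)/\sqrt2\big\|^2 .$$

The second uses the half-sample correction of Quenouille (1949); see also Dhaene and Jochmans (2015).

### 3.2 Asymptotic distributions of the refitted tests

Define

$$b=-E(B_1\xi_1)-\tfrac12E\int R_1x_1\|x_1\|^2d\Lambda_0,\qquad \nu_n=\|Pb\|^2/n .\tag{3}$$

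The vector $b/n$ is a first-order bias in the sense of Cox and Snell (1968). Lemma 3 shows that $\|b\|=O(d)$.

**Theorem 3.** Assume (C1)–(C4), $H_0$, and one of the following:

(a) $m$ is bounded and $d=o(n^{3/5})$;

(b) $d^2=O(n\sqrt m)$, $md\log n=o(n)$ and $md^3=o(n^2)$.

Then

$$T_n\stackrel a\sim\chi^2_m(\nu_n),\qquad T_{n,L}\stackrel a\sim\chi^2_m(4\nu_n),\qquad T_{n,J}\stackrel a\sim\chi^2_m .$$

**Remark 2.** Case (b) contains the whole range $d=o(n^{1/3})$. On the boundary (2), it amounts to $m=o(n^{2/7})$. In both cases, $T_n$ and $T_{n,L}$ have correct asymptotic size if and only if $\nu_n=o(\sqrt m)$. Table T1 shows the cost of refitting when this fails. We do not obtain the boundary law for larger $m$.

Table T1: Limiting size at nominal level 0.05 when $m=1$

| $\sqrt{\nu_n}$ | 0 | 0.25 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|---|
| $T_n$ | 0.050 | 0.057 | 0.079 | 0.170 | 0.323 |
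| $T_{n,L}$ | 0.050 | 0.079 | 0.170 | 0.516 | 0.851 |

**Remark 3.** For bounded $m$, the statistic $T_{n,J}$ is valid beyond (2). Lin et al. (2024) prove a related result for the leave-one-out jackknife of Z-estimators defined by iid sums. The partial likelihood score is not such a sum.

## 4 Examples

In both examples all $d$ coefficients may be placed in Tang's unpenalized block, so no minimum-signal condition is involved.

### 4.1 Many small groups

Fix $\varepsilon\in(0,1/2]$. Each subject has a label $g$, equal to $0$ with probability $1-\varepsilon$ and to each of $1,\dots,d$ with probability $\varepsilon/d$. Set $w=0$ if $g=0$. Otherwise $w$ is $\sqrt d$ times the $g$th coordinate vector. Failure times are standard exponential, independent of $g$, and censored at $\tau=\log2$. Thus $\theta^*=0$. We test

$$\theta_1=\dots=\theta_{m-1}=0,\qquad \sum_{j=m}^d\theta_j=0,\tag{4}$$

with the rows of $A$ normalized to unit length.

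The eigenvalues of $\mathcal I$ lie in $[\varepsilon(1-\varepsilon)/2,\ \varepsilon/2]$, so (C1)–(C4) hold. An orthogonal cosine transform makes every coordinate of $w$ bounded and leaves $T_n$ unchanged. This design, with a suitable absolute constant $\varepsilon$, proves Theorem 2.

### 4.2 A randomized trial with noise covariates

Let $w=(Z,X^\top)^\top$, where $Z$ is Bernoulli$(1/2)$ and $X$ consists of $d-1$ independent random signs, independent of $Z$. Take $\Lambda_0(t)=t$, censoring at a fixed $\tau$, and $\theta^*=(\gamma,0,\dots,0)^\top$ with fixed $\gamma\ne0$. The null hypothesis specifies the first $m$ coefficients correctly. Put $p=\Pr(\delta=1)$ and $v(t)=E[R(t)\{Z-e_1(t)\}^2]$, where $e_1$ is the first coordinate of $e$.

**Corollary 1.** In this design, as $d\to\infty$,

$$\nu_n=\frac{d^2}{n}\cdot\frac{(e^\gamma-1)^2\{\int t\,v(t)\,dt\}^2}{p^2\int v(t)\,dt}\{1+o(1)\}.$$

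Hence, if $d^2/(n\sqrt m)$ has a finite positive limit and $m=o(n^{2/7})$, the sizes of $T_n$ and $T_{n,L}$ have lower limits strictly above the nominal level.

The threshold is therefore attained even by independent binary covariates.

## Appendix I. Notation and conditions

The constant $K$ does not depend on $n$.

**(C1)** $\|w\|^2\le Kd$ almost surely, and $Eww^\top\preceq KI$.

**(C2)** $|\theta^{*\top}w|\le K$ almost surely, $\Lambda_0(\tau)\le K$, and $\Pr(S\ge\tau)\ge1/K$.

**(C3)** $\mathcal I\succeq K^{-1}I$.

**(C4)** The eigenvalues of $AA^\top$ lie in $[1/K,K]$.

Condition (C1) is the bounded-leverage assumption. Its first part holds whenever the coordinates are uniformly bounded. These explicit conditions replace Tang's higher-level ones, which also allow unbounded and time-dependent covariates.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C$ depend only on $K$. The eigenvalues of $\mathcal I$ lie in $[c,C]$. In the lemmas and in the proofs of Theorems 1 and 3, we may therefore write $w_i$ and $e$ for $\mathcal I^{-1/2}w_i$ and $\mathcal I^{-1/2}e$. Put

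$$L(u)=Q_n(\theta^*+\mathcal I^{-1/2}u)-Q_n(\theta^*),\qquad H(u)=-\nabla^2L(u),$$

$$[a]_i=|w_i^\top a|+\|a\|,\qquad \rho=d/\sqrt n,\qquad \bar N=\sum_iN_i .$$

The function $L$ is concave. Since $ER_1(t)\ge c$, we have $\|e(t)\|\le C$. Consequently

$$\|x_i(t)\|+\|\xi_i\|\le C\sqrt d,\qquad |x_i(t)^\top a|\le C[a]_i,\qquad Ex_i(t)x_i(t)^\top\preceq CI,$$

$$E\xi_i=0,\qquad E\xi_i\xi_i^\top=EB_i=I,\qquad B_i\succeq0,\qquad \operatorname{tr}B_i\le Cd .$$

Finally, define

$$\mathcal T_i[a,a']=\int R_ix_i(x_i^\top a)(x_i^\top a')\,d\Lambda_0,\qquad \mathcal T=E\mathcal T_1,$$

and let $\mathcal T[a]$ be the symmetric matrix of the map $a'\mapsto\mathcal T[a,a']$. For symmetric $F$,

$$E\{x_1(t)^\top Fx_1(t)\}^2\le Cd\,E\|Fx_1(t)\|^2\le Cd\|F\|_F^2 .$$

The Cauchy–Schwarz inequality applied to $\operatorname{tr}(F\mathcal T[a])$ then gives

$$\|\mathcal T[a]\|_F\le C\sqrt d\,\|a\|.\tag{A.1}$$

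## Appendix II. Proofs of theorems

**Proof of Theorem 1.** Since $m\le d$, both parts assume $d=o(n^{2/3})$. The null hypothesis is the affine space $\{u:Pu=-h/\sqrt n\}$, where $h=Ph$ and $\|h\|=\eta_n$. Let $\Pi$ be $I$ or $I-P$, and put $u=\Pi\bar\xi$.

*Step (i): value and gradient at $u$.* Let $F_i^{(k)}=B_i-I+k^{-1}\mathcal T[\Pi\xi_i]$ for $k=2,3$. Multiply the expansion in Lemma 2 by $2u^\top$ and integrate over $s\in[0,1]$. Since $\|u\|=O_P(\sqrt{d/n})$, Lemma 3(ii) gives

$$2L(u)=n\|u\|^2-u^\top\sum_iF_i^{(3)}u+O_P(\rho+\rho^2)=n\|u\|^2+O_P(\rho+\rho^2).\tag{A.2}$$

Taking $s=1$ instead gives

$$\nabla L(u)=n(\bar\xi-u)-\sum_iF_i^{(2)}u+O_P(\sqrt d+d^{3/2}/\sqrt n).\tag{A.3}$$

By Lemma 3(i), the last two terms together have norm $O_P(d)$.

*Step (ii): localization.* We have $d^{3/2}=o(n)$ and $d\|h\|^2=o(n)$. Hence we can choose $r_n=o(d^{-1/2})$ with $d/n+\|h\|/\sqrt n=o(r_n)$. Uniformly over $\|a\|\le r_n$, Lemma 2 and (C1) give $\max_i|w_i^\top(u+a)|=o_P(1)$. Lemma 1(iv) and (A.3) yield, uniformly on this ball,

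$$2L(u+a)=2L(u)+2n(\bar\xi-u)^\top a+O_P(d)\|a\|-n\|a\|^2\{1+o_P(1)\}.\tag{A.4}$$

For the null maximum, take $\Pi=I-P$ and $a=-h/\sqrt n+a'$ with $Pa'=0$. The linear term in (A.4) equals $-2\sqrt n\,h^\top\bar\xi$ for all $a'$. With probability tending to one, the value on the sphere $\|a'\|=r_n/2$ is below the value at $a'=0$. By concavity the global maximum lies inside this sphere. Thus

$$2\sup_{H_0}L=2L(u)-2\sqrt n\,h^\top\bar\xi-\|h\|^2+O_P(\rho^2+\rho\|h\|)+o_P(\|h\|^2).$$

The same argument with $\Pi=I$ gives $2\sup L=2L(\bar\xi)+O_P(\rho^2)$. When $h=0$, (A.4) also places the two maximizers within $O_P(d/n)$ of $\bar\xi$ and $(I-P)\bar\xi$, respectively.

*Step (iii): conclusion.* Subtracting and using (A.2), we obtain

$$T_n=\|\sqrt nP\bar\xi+h\|^2+O_P(\rho+\rho^2+\rho\|h\|)+o_P(\|h\|^2).$$

This proves (i). In (ii), $\rho=o(m^{1/4})$ and $\|h\|=O(m^{1/4})$, so the remainder is $o_P(\sqrt m)$. Lemma 4 completes the proof. □

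**Proof of Theorem 2.** Use the design of Section 4.1. In this proof $C,c_1,C_2$ are absolute constants, while $O_P$ terms may depend on $\varepsilon$. Note that $d/\sqrt n\to\infty$.

Let $D_j$ and $Y^{(j)}(t)$ be the number of events and the number at risk in group $j$. Put $\bar Y=\sum_{j\ge0}Y^{(j)}$, $p_j=Y^{(j)}/\bar Y$ and $\hat E_j=\int p_j\,d\bar N$. With $v=\sqrt d\,\theta$ and $v_0=0$,

$$\ell_n(v):=Q_n(\theta)-Q_n(0)=\sum_{j\ge1}D_jv_j-\int\log\sum_{j\ge0}p_je^{v_j}\,d\bar N .$$

*Step (i): a deterministic bound.* Let $f(D,E)=2\{D\log(D/E)-D+E\}$. The inequality $\log y\le y-1$ gives

$$2\sup\ell_n\ge2\sum_{j\ge1}\sup_{v_j}\{D_jv_j-\hat E_j(e^{v_j}-1)\}=\sum_{j\ge1}f(D_j,\hat E_j).$$

To bound the null maximum from above, put $\kappa=1/2-\log2$. Set $k_j=1$ for $1\le j<m$, and $k_j=(D_j-\kappa)/\hat E_j$ for $j\ge m$. Define

$$q_j=k_jp_j\ \ (j\ge1),\qquad a=\sum_{j\ge1}(k_j-1)p_j,\qquad q_0=p_0-a .$$

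Step (iii) shows that, with probability tending to one, $q(t)$ is a probability vector for all $t$. Jensen's inequality then gives

$$\log\sum_jp_je^{v_j}\ge\sum_jq_jv_j-\sum_jp_j\varphi(q_j/p_j),$$

where $\varphi(y)=y\log y-y+1\le(y-1)^2$.

Integrate against $\bar N$. The terms of the resulting bound on $\ell_n$ that are linear in $v$ sum to $\sum_j(D_j-k_j\hat E_j)v_j$, which vanishes under (4). Therefore

$$T_n\ge\sum_{1\le j<m}f(D_j,\hat E_j)+\sum_{j\ge m}\{f(D_j,\hat E_j)-f(D_j-\kappa,\hat E_j)\}-2\int\frac{a^2}{p_0}\,d\bar N.\tag{A.5}$$

*Step (ii): the two sums.* Condition on the labels. Put $\ell=\varepsilon n/d$, so that $\ell/\log n\to\infty$. With probability tending to one, the group sizes satisfy $n_j/\ell\to1$ uniformly in $j\ge1$.

Let $E_j$ be the total follow-up time in group $j$. The pairs $(D_j,E_j)$ are independent, and both coordinates have mean $\mu_j=n_j/2$. By Hoeffding's inequality, $D_j/\mu_j$ and $E_j/\mu_j$ tend to one in probability, uniformly in $j$. When taking expectations, we may therefore modify functions of these ratios outside $[1/2,2]^2$ to make them smooth with compact support.

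The quantity $\hat E_j$ is the sum of the pooled Nelson–Aalen estimator over the follow-up times in group $j$. That estimator has uniform error $O_P(n^{-1/2})$. Hence $\hat E_j=E_j\{1+O_P(n^{-1/2})\}$ uniformly in $j$.

Since $\partial f/\partial E=2(1-D/E)$, replacing $\hat E_j$ by $E_j$ changes the first sum in (A.5) by

$$O_P(m\sqrt{\ell/n}+m\ell/n)=O_P(\sqrt m).$$

The summands of the second sum have the form

$$f(D,E)-f(D-\kappa,E)=2\kappa\log(D/E)-\kappa^2/D+O(D^{-2}),\tag{A.6}$$

where the remainder does not involve $E$. The same replacement therefore changes the second sum by $O_P(\rho)$.

Drop the index $j$, and put $U=D-E$, $V=E-\mu$ and $\sigma_k=2\,\mathbb ES^k$. Here $\mathbb E$ denotes expectation, to distinguish it from the exposure $E$. The identity $\mathbb E(\delta S^k)=\mathbb ES^{k+1}/(k+1)$ gives

$$\mathbb EU^2=\mu,\qquad \mathbb EUV=-\mu\sigma_2/2,\qquad \mathbb EV^2=\mu(\sigma_2-\tfrac12),$$

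$$\mathbb EU^2V=\mu(\sigma_2/2+\sigma_3/3-\tfrac12),\qquad \mathbb EU^3=\mu(1-3\sigma_2/2).$$

Fourth moments equal their Gaussian values up to $O(\mu)$. The Taylor polynomial of $f$ through order four is

$$\frac{U^2}{\mu}-\frac{U^2V+U^3/3}{\mu^2}+\frac{U^2V^2+2U^3V/3+U^4/6}{\mu^3},$$

and the expected remainder is $O(\mu^{-3/2})$. Hence $f(D,E)$ has variance $O(1)$ and mean

$$1+\mu^{-1}(1/6+\sigma_2^2/2-\sigma_3/3)+O(\mu^{-3/2}).$$

The coefficient of $\mu^{-1}$ is positive, because $\sigma_3\le\tau^2<1/2$.

Next, $\sigma_2=2(1-\log2)$ and $\operatorname{Var}D=\mu/2$. A second-order expansion gives

$$\mathbb E\log(D/E)=\frac{\operatorname{Var}E-\operatorname{Var}D}{2\mu^2}+O(\mu^{-3/2})=\frac\kappa\mu+O(\mu^{-3/2}).$$

So (A.6) has mean $\kappa^2/\mu+O(\mu^{-3/2})$ and variance $O(1/\mu)$. By independence, the two sums in (A.5) total at least

$$m+c_1d^2/(\varepsilon n)-O_P(\sqrt m+\rho),\qquad c_1>0.\tag{A.7}$$

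*Step (iii): the last term.* Put $z_j=(D_j-\kappa)/E_j-1$. Uniformly in $t$,

$$\bar Y(t)a(t)=\sum_{j\ge m}\{Y^{(j)}(t)-n_je^{-t}\}z_j+e^{-t}\sum_{j\ge m}n_jz_j+O_P(\sqrt n).$$

Taylor expansion gives $|\mathbb Ez_j|\le C/\ell$, $\mathbb Ez_j^2\le C/\ell$ and $\mathbb Ez_j^4\le C/\ell^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_t|Y^{(j)}(t)-n_je^{-t}|$ has fourth moment at most $C\ell^2$. Chebyshev's inequality now shows that, with probability tending to one,

$$\sum_j\sup_t\{Y^{(j)}(t)-n_je^{-t}\}^2\le Cd\ell,\qquad \sum_jz_j^2\le Cd/\ell,\qquad \Big|\sum_{j\ge m}n_jz_j\Big|\le Cd .$$

Also, $\bar Y\ge n/3$ and $p_0\ge1/4$ on $[0,\tau]$ with probability tending to one. The Cauchy–Schwarz inequality gives $\sup_t|a(t)|\le Cd/n$. Thus $q_0>0$, and the last term of (A.5) is at least $-C_2d^2/n$.

Choose $\varepsilon=\min\{1/2,\ c_1/(2C_2)\}$. By (A.5) and (A.7),

$$T_n\ge m+C_2d^2/n-O_P(\sqrt m+\rho).$$

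Since $\chi^2_{m,\alpha}=m+O(\sqrt m)$ and $\sqrt m+\rho=o(d^2/n)$, the result follows. □

**Proof of Theorem 3.** Put $\omega=\sqrt{d\log n/n}+d^{3/2}/n$. Each of (a) and (b) implies $d=o(n^{2/3})$ and

$$(\sqrt m+\rho)\,\omega\to0.\tag{A.8}$$

Let $\hat u$ and $\hat u_0$ be the unrestricted and null maximizers of $L$. Step (ii) of the proof of Theorem 1, together with Lemmas 1(iv) and 2, gives $H=n\{I+O_P(\omega)\}$ uniformly on the convex hull of $\bar\xi$, $\hat u$ and $\hat u_0$.

Integrating the Hessian from $\bar\xi$ to $\hat u$, we get

$$\hat u-\bar\xi=n^{-1}\nabla L(\bar\xi)+O_P(\omega d/n).$$

For $\Pi=I$, definition (3) says that $E(F_1^{(2)}\xi_1)=-b$. By (A.3) and Lemma 3(i),

$$P\nabla L(\bar\xi)=Pb+O_P(\sqrt{md}+d^{3/2}/\sqrt n).$$

With (A.8), this yields

$$\sqrt nP\hat u=\sqrt nP\bar\xi+Pb/\sqrt n+o_P(1).\tag{A.9}$$

The norm of this vector is $O_P(\sqrt m+\rho)$. By (A.8), a relative error $O_P(\omega)$ in it is an absolute error $o_P(1)$.

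Let $v=\hat u-\hat u_0$, so that $Pv=P\hat u$. The stationarity equations give $(I-P)\bar Hv=0$, where $\bar H$ is the average Hessian on the segment. Hence $v=P\hat u+O_P(\omega)\|P\hat u\|$. Taylor expansion at $\hat u$ gives

$$T_n=n\|P\hat u\|^2\{1+O_P(\omega)\}.$$

Equation (A.9) and Lemma 4 prove the first claim.

Put $\Sigma=A\mathcal I^{-1}A^\top$ and $W=\Sigma^{-1/2}A\mathcal I^{-1/2}$, so that $W^\top W=P$. We have

$$\hat{\mathcal I}=\mathcal I+O_P(\omega),\qquad \hat\theta-\hat\theta_0=\mathcal I^{-1/2}v,\qquad \mathcal I^{1/2}P=A^\top\Sigma^{-1/2}W .$$

Inversion and the square root are Lipschitz in operator norm on positive matrices with eigenvalues in $[c,C]$. Using (C4), substitution in the definition of $\zeta$ gives

$$\zeta=W\sqrt n\,\hat u+o_P(1)=W(\sqrt n\,\bar\xi+b/\sqrt n)+o_P(1).$$

Apply this to each half-sample, with $n/2$ in place of $n$, and add:

$$(\zeta_1+\zeta_2)/\sqrt2=W(\sqrt n\,\bar\xi+2b/\sqrt n)+o_P(1).$$

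The bias doubles here, and it cancels in $2\zeta-(\zeta_1+\zeta_2)/\sqrt2$. Lemma 4 gives the other two claims. □

**Proof of Corollary 1.** Conditions (C1)–(C4) hold. The vector $X$ is independent of $(Z,S,\delta)$, and $\mathcal I=\operatorname{diag}(J,pI_{d-1})$ with $J=\int v$. By the symmetry $X\mapsto-X$, only the first coordinate of $b$ can be nonzero. Hence $Pb=b$.

Since $\|X\|^2=d-1$ and $E\{R(Z-e_1)\}=0$, the second term of (3) is $O(1)$. The first term gives

$$b_1=-\frac{d-1}{p\sqrt J}\,E\Big\{M(\tau)\int R(Z-e_1)\,dt\Big\}+O(1).$$

On $\{S\ge t\}$ we have $M(t-)=-te^{\gamma Z}$, and the later increment of $M$ has conditional mean zero. The expectation therefore equals

$$-\int t\,E\{R(t)(Z-e_1(t))e^{\gamma Z}\}\,dt=-(e^\gamma-1)\int t\,v(t)\,dt,$$

where we used $e^{\gamma Z}=1+(e^\gamma-1)Z$. This proves the formula. Theorem 3(b) gives the statement about size. □

## References

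Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

Andresen, A. (2014). A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709.

Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Statist.* **8**, 3077–3125.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–3120.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *J. Roy. Statist. Soc. Ser. B* **30**, 248–275.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Rev. Econ. Stud.* **82**, 991–1030.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**, 928–961.

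Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. *J. Roy. Statist. Soc. Ser. B* **79**, 1415–1437.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* **108**, 741–748.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–1165.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

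Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *J. Roy. Statist. Soc. Ser. B* **11**, 68–84.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Ann. Statist.* **47**, 2671–2703.

Tang, B. (n.d.). Refitted dimension-reduced tests for Cox's models based on regularization. Manuscript, University of North Carolina at Charlotte.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Xia, L., Nan, B. and Li, Y. (2021). Statistical inference for Cox proportional hazards models with a diverging number of covariates. arXiv:2106.03244.

Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

## Supplemental Material

Throughout, (C1)–(C3) hold and $d\log n=o(n)$. Put

$$\pi_i=\frac{R_i}{\sum_jR_j},\qquad \bar x=\sum_i\pi_ix_i,\qquad d\hat\Lambda=\frac{d\bar N}{\sum_jR_j}.$$

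With probability tending to one, $\sum_jR_j(\tau)\ge cn$. On this event $\pi_i(t)\le C/n$ for all $i$ and $t$.

**Lemma 1.**

(i) $\sum_i[a]_i^2\le O_P(n)\|a\|^2$ uniformly in $a$.

(ii) $\int\|\bar x\|^2d\bar N=O_P(d)$ and $\|\nabla L(0)-n\bar\xi\|=O_P(\sqrt d)$.

(iii) $\|H(0)-\sum_iB_i\|=O_P(\sqrt n+d)$.

(iv) Uniformly over $u$ with $\max_i|w_i^\top u|\le1$,
$$\|n^{-1}H(u)-I\|\le O_P(1)\Big\{\sqrt{d\log n/n}+\max_i|w_i^\top u|\Big\}.$$

**Proof of Lemma 1.** We use the matrix Bernstein inequality (Tropp, 2012). It states that independent centered symmetric $d\times d$ matrices with $\|X_i\|\le a$ and $\|\sum_iEX_i^2\|\le v$ satisfy

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\{-t^2/(2v+2at/3)\}.$$

It applies to the centered versions of $w_iw_i^\top$ and $B_i$, with $a=Cd$ and $v=Cnd$. This gives (i) and $\|\sum_i(B_i-I)\|=O_P(\sqrt{nd\log n})$.

Since $E\{R_1(t)x_1(t)\}=0$, compensation gives

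$$E\int\|\bar x\|^2\,1\Big\{\sum_jR_j\ge cn\Big\}\,d\bar N\le\frac Cn\int E\Big\|\sum_iR_ix_i\Big\|^2d\Lambda_0\le Cd .$$

Moreover, $\nabla L(0)=n\bar\xi-\sum_i\int\bar x\,dM_i$. The martingale isometry, with the same predictable indicator inserted, proves (ii). With that indicator, Doob's inequality also gives $\sup_t|\hat\Lambda-\Lambda_0|=O_P(n^{-1/2})$.

The function $a^\top e(t)$ is a ratio. Its numerator has supremum and total variation at most $C\|a\|$, and its denominator is monotone with values in $[c,C]$. Hence $a^\top x_i(t)$ has supremum and total variation at most $C[a]_i$. For $k\le3$, integration by parts gives

$$\Big|\int R_i\prod_{l=1}^k(x_i^\top a_l)\,d(\hat\Lambda-\Lambda_0)\Big|\le O_P(n^{-1/2})\prod_{l=1}^k[a_l]_i,\tag{A.10}$$

uniformly in $i$ and the $a_l$. Now

$$H(0)=\sum_i\int R_ix_ix_i^\top d\hat\Lambda-\int\bar x\bar x^\top d\bar N,$$

so (iii) follows from (i), (ii) and (A.10).

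The matrix $H(u)$ integrates the covariance of $w$ under weights proportional to $\pi_ie^{w_i^\top u}$. With $z=\max_i|w_i^\top u|$, the normalized weights lie between $e^{-2z}\pi_i$ and $e^{2z}\pi_i$. A variance is a minimum of second moments, so

$$e^{-2z}H(0)\preceq H(u)\preceq e^{2z}H(0).$$

This comparison is as in Huang et al. (2013), and it proves (iv). □

**Lemma 2.** Let $\Pi$ be a deterministic orthogonal projection and $u=\Pi\bar\xi$. Then $\max_i[u]_i=O_P(\sqrt{d\log n/n})$, and

$$\sup_{0\le s\le1}\Big\|\nabla L(su)-n\bar\xi+s\sum_iB_iu+\frac{s^2}2\,n\mathcal T[u,u]\Big\|=O_P(\sqrt d+d^{3/2}/\sqrt n).$$

**Proof of Lemma 2.** Put $u_{(i)}=u-\Pi\xi_i/n$ and $u_{(ij)}=u_{(i)}-\Pi\xi_j/n$. For fixed $a$ with $\|a\|\le C\sqrt d$, the variables $a^\top\Pi\xi_j$ are centered, bounded by $Cd$, and have variance at most $Cd$. Rosenthal's inequality gives

$$E|a^\top u_{(i)}|^k+E|a^\top u_{(ij)}|^k\le C(d/n)^{k/2},\qquad k=2,4,6.\tag{A.11}$$

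Apply this conditionally on $w_i$. Since $|w_i^\top\Pi\xi_i|/n\le Cd/n$ and $E\|u\|^2\le d/n$, we get

$$\sum_i[u]_i^k=O_P\{n(d/n)^{k/2}\},\qquad k=2,4,6.\tag{A.12}$$

Bernstein's inequality and a union bound give the stated bound on $\max_i[u]_i$.

*Step (i): Taylor expansion.* For a unit vector $a$,

$$a^\top\nabla L(su)=a^\top\nabla L(0)-s\,a^\top H(0)u-\frac{s^2}2\int\sum_i\pi_i\,a^\top(x_i-\bar x)\{u^\top(x_i-\bar x)\}^2d\bar N+\mathrm{rem}.$$

The remainder integrates the joint cumulant of $w^\top a$ and three copies of $w^\top u$, under tilted weights bounded by $C/n$. By Hölder's inequality, $\bar N(\tau)\le n$ and (A.12), uniformly in $a$ and $s$,

$$|\mathrm{rem}|\le C\Big(\sum_i[a]_i^2\Big)^{1/2}\Big(\sum_i[u]_i^6\Big)^{1/2}=O_P(d^{3/2}/\sqrt n).$$

Lemma 1(ii)–(iii) replace the first two terms by $a^\top(n\bar\xi-s\sum_iB_iu)$, within the claimed error.

By Lemma 1(i)–(ii), deleting $\bar x$ from the third term costs

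$$O_P(1)\|u\|^2\int\|\bar x\|\,d\bar N=O_P(d^{3/2}/\sqrt n).$$

By (A.10), replacing $\hat\Lambda$ by $\Lambda_0$ then costs

$$O_P(n^{-1/2})\sum_i[a]_i[u]_i^2=O_P(d/\sqrt n).$$

The integral has now become $a^\top\sum_i\mathcal T_i[u,u]$.

*Step (ii): replacing $\mathcal T_i$ by its mean.* Since $|x_i^\top(u-u_{(i)})|\le Cd/n$, uniformly over unit $a$,

$$\Big|a^\top\sum_i\big(\mathcal T_i[u,u]-\mathcal T_i[u_{(i)},u_{(i)}]\big)\Big|\le\frac{Cd}n\sum_i[a]_i\big([u]_i+d/n\big)=O_P(d^{3/2}/\sqrt n).$$

By bilinearity and (A.1),

$$\sum_i\big(\mathcal T[u,u]-\mathcal T[u_{(i)},u_{(i)}]\big)=2\mathcal T[u,u]-n^{-2}\sum_i\mathcal T[\Pi\xi_i,\Pi\xi_i]=O_P(d^{3/2}/n).$$

It remains to bound $\sum_iV_i$, where $V_i=(\mathcal T_i-\mathcal T)[u_{(i)},u_{(i)}]$. Define $V_{ij}$ likewise with $u_{(ij)}$. Both are centered given all subjects except $i$, and $V_{ij}$ does not involve subject $j$. Hence, for $i\ne j$,

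$$EV_i^\top V_j=E(V_i-V_{ij})^\top(V_j-V_{ji}).$$

By (A.11), $E\|V_i\|^2\le Cd^3/n^2$. Put $y=x_i(t)^\top\Pi\xi_j/n$. Given $w_i$, this variable is independent of $u_{(ij)}$, has second moment at most $Cd/n^2$, and satisfies $|y|\le Cd/n$. Therefore

$$E\|V_i-V_{ij}\|^2\le Cd\,\sup_tE\big[y^2\{(x_i(t)^\top u_{(ij)})^2+y^2\}\big]\le Cd^3/n^3 .$$

Summing gives $E\|\sum_iV_i\|^2\le Cd^3/n$, as required. □

**Lemma 3.** Let $\Pi$ be a deterministic orthogonal projection and $k\in\{2,3\}$. Put

$$y_i=\Pi\xi_i,\qquad u=\Pi\bar\xi,\qquad F_i=B_i-I+k^{-1}\mathcal T[y_i],\qquad \mu=E(F_1y_1).$$

(i) $\|\mu\|\le Cd$. For any deterministic orthogonal projection $P'$ of rank $l$,
$$E\Big\|P'\Big(\sum_iF_iu-\mu\Big)\Big\|^2\le Cld .$$

(ii) $u^\top\sum_iF_iu=O_P(\rho+\rho^2)$.

**Proof of Lemma 3.** We have $EB_1^2\preceq CdI$ and $\mathcal T[y_1]a=\mathcal T[a]y_1$. Together with (A.1), these give

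$$EF_1=0,\qquad \|F_1\|_F\le Cd,\qquad EF_1^2\preceq CdI .$$

For unit $a$, it follows that $|a^\top\mu|\le(E\|F_1a\|^2E\|y_1\|^2)^{1/2}\le Cd$.

(i) Write

$$\sum_iF_iu=n^{-1}\sum_{i\ne j}F_iy_j+n^{-1}\sum_iF_iy_i .$$

In the first sum, terms with different index sets are orthogonal. Its image under $P'$ therefore has second moment at most $2E\|P'F_1\|_F^2\le Cld$. The image of the second sum has mean $P'\mu$ and total variance at most $Cn^{-1}dE\|P'F_1\|_F^2\le Cld$.

(ii) The quantity equals $n^{-2}\sum_{i,j,l}y_j^\top F_iy_l$. Split this sum according to coincidences among the indices.

*Distinct indices.* Each term is centered in each of its three subjects and has second moment at most $E\|F_1\|_F^2\le Cd^2$. These terms contribute $O_P(d/\sqrt n)$.

*Three equal indices.* Each term is bounded by $Cd^2$. These terms contribute $O(d^2/n)$.

*Exactly two equal indices.* These terms give $n^{-2}\sum_{i\ne j}g_{ij}$, where

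$$g_{ij}=y_i^\top F_jy_i+2y_i^\top F_iy_j .$$

This is centered in subject $j$ and satisfies $Eg_{ij}^2\le Cd^3$. Its conditional mean given subject $j$ is

$$\operatorname{tr}\{\Pi(B_j-I)\}+k^{-1}y_j^\top E\int R_1x_1\|\Pi x_1\|^2d\Lambda_0+2\mu^\top y_j .$$

The trace is bounded by $Cd$, and both deterministic vectors have norm at most $Cd$. So this conditional mean has second moment at most $Cd^2$. By Hoeffding's decomposition, these terms contribute $O_P(d/\sqrt n+d^{3/2}/n)=O_P(\rho)$. □

**Lemma 4.** Let $h=Ph$ be deterministic. Suppose either that $m$ is bounded, or that $d^2=O(n\sqrt m)$ and $\|h\|^2=O(\sqrt m)$. If

$$V_n=\|\sqrt nP\bar\xi+h\|^2+o_P(\sqrt m+\|h\|),$$

then $V_n\stackrel a\sim\chi^2_m(\|h\|^2)$.

**Proof of Lemma 4.** We may pass to subsequences.

Suppose first that $m$ is fixed and that $\|h\|$ converges in $[0,\infty]$. Use orthonormal coordinates on the range of $P$, with first axis along $h$. Since $\|\xi_i\|/\sqrt n\to0$ uniformly, Lindeberg's theorem gives $\sqrt nP\bar\xi\Rightarrow N(0,I_m)$. Thus $(V_n-\|h\|^2)/(1+\|h\|)$ has the same continuous limit law as the corresponding transform of $\chi^2_m(\|h\|^2)$. Pólya's theorem gives convergence in Kolmogorov distance.

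Now let $m\to\infty$. The cross term $2\sqrt n\,h^\top\bar\xi$ is $O_P(m^{1/4})$. The diagonal term $n^{-1}\sum_i\|P\xi_i\|^2$ has mean $m$ and variance at most $Cmd/n=o(m)$.

For the off-diagonal terms we use Theorem 1 of Hall (1984). Let $k_n$ be a symmetric degenerate kernel, and put $G_n(x,y)=E\{k_n(\xi_1,x)k_n(\xi_1,y)\}$. The theorem states that $\sum_{i<j}k_n(\xi_i,\xi_j)$ is asymptotically normal with variance $n^2Ek_n^2/2$, provided that

$$(EG_n^2+n^{-1}Ek_n^4)/(Ek_n^2)^2\to0 .$$

For $k_n(x,y)=x^\top Py$, we have $G_n=k_n$, $Ek_n^2=m$ and $Ek_n^4\le Cd^2m$. The displayed ratio is at most $1/m+Cd^2/(nm)$, which tends to zero. Therefore

$$(V_n-m-\|h\|^2)/\sqrt{2m}\Rightarrow N(0,1).$$

The law $\chi^2_m(\|h\|^2)$ has the same standardized limit, and Pólya's theorem completes the proof. □
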